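# Sparse Generalized Canonical Correlation Analysis: Distributed Alternating Iteration with a Global Approximation Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse generalized canonical correlation analysis (GCCA) looks for a few latent components that each view can express with few features. The model of Cai, Lv, Huo, Huang and Yang is an $\ell_1$ minimization problem on a Stiefel manifold. The available convergence theorems for such problems concern KKT points, whose objective values can be arbitrarily far from optimal. We give a distributed alternating iteration with a global guarantee. For all data with $m$ samples and $\ell$ components, the latent representation converges, every accumulation point is a KKT point, and the limiting objective value is at most $7(m\ell)^{1/4}$ times the global minimum. The factor does not depend on the number of views, the number of features, or the conditioning of the data. We also prove that no polynomial-time algorithm can lower the exponent $1/4$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

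## I. Introduction

Canonical correlation analysis (CCA) [1] relates two views of the same samples through maximally correlated linear projections. Its MAX-VAR generalization [2] treats any number of views by fitting them all to one latent representation. When features greatly outnumber samples, the fitted weights are hard to interpret unless they are sparse. Cai et al. [3] therefore minimize the $\ell_1$ norm of the weights subject to the MAX-VAR normal equations. Their main theorem states that an alternating direction method of multipliers (ADMM), with exact subproblems and a geometrically increasing penalty, is bounded and asymptotically feasible, and that its accumulation points are KKT points.

The stationarity theory for nonsmooth problems with orthogonality constraints is now well developed. The manifold proximal gradient method needs $O(\varepsilon^{-2})$ convex subproblems [4], and the single-loop methods of [5], [6] need $O(\varepsilon^{-3})$ iterations. Fixed-penalty ADMM attains $O(\varepsilon^{-2})$ under a normal compatibility condition [7] or a subtransversality condition [8]. The latter paper also proves convergence of the whole sequence. None of these results compares the limit with a global minimizer.

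Less is known about that comparison. Global results for sparse CCA, such as [9], [10], concern two views and cardinality constraints. NP-hardness of other problems on the Stiefel manifold is shown in [11]. For the model of [3], ellipsoidal rounding gives a factor $O(\sqrt m)$. With one component, the model asks for the circumradius of a symmetric convex set. For bodies given by an oracle, the best polynomial-time factor for that task has order $\sqrt{m/\log m}$ [12]. Our main concern is the case of several components, which must be exactly orthogonal.

Our contributions are as follows.

- We construct an orthonormal frame whose objective value is within $7(m\ell)^{1/4}$ of the optimum, using linear algebra and polynomially many linear programs.
- We keep the updates that each view performs in [3], fix the penalty, and change the central update. The resulting iteration has the properties asserted in [3, Theorem 1]. In addition, its latent representation converges and the approximation factor is preserved. No regularity condition is needed beyond the rank assumption of [3].
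- We prove that approximation within $m^{1/2-\epsilon}$, and hence within $(m\ell)^{1/4-\epsilon}$, is NP-hard under randomized reductions, even for two views.

The advance over [3]–[8] is the global guarantee with its optimal exponent. We do not improve the iteration bounds of [4]–[8].

Section II reviews the model. Section III presents the algorithm and the main theorem. Section IV gives the hardness result, and Section V concludes. The proofs are in the appendix.

## II. Brief Review of Sparse GCCA

### A. The model

Let $X_j\in\mathbb R^{n_j\times m}$, $j=1,\dots,J$, be the views. Put $n=\sum_j n_j$, fix $1\le\ell\le m$, and let $\mathcal O_\ell=\{Z\in\mathbb R^{m\times\ell}:Z^TZ=I\}$.

With the reduced SVD $X_j=P_j\Sigma_jQ_j^T$, the normal equations $X_jX_j^TW_j=X_jZ$ become $A_jW_j+B_jZ=0$, where $A_j=P_j^T$ and $B_j=-\Sigma_j^{-1}Q_j^T$. Let $A=\operatorname{diag}(A_1,\dots,A_J)$. Stack the $B_j$, the $W_j$ and the multipliers $\Lambda_j$ vertically into $B$, $W$ and $\Lambda$. The model of [3] is
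$$
\mathrm{OPT}=\min\{\|W\|_1:\ AW+BZ=0,\ Z\in\mathcal O_\ell\}.\tag{1}
$$
The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ is the operator norm. The KKT conditions of (1) are
$$
A^T\Lambda\in\partial\|W\|_1,\quad B^T\Lambda+Z\Theta=0,\quad \Theta=\Theta^T,\quad AW+BZ=0,\quad Z\in\mathcal O_\ell.\tag{2}
$$
These imply the conditions in [3], where symmetry of $\Theta$ is not required.

### B. Two obstacles

First, stationarity gives no control of the objective value. Take $\ell=1$ and $X_j=\operatorname{diag}(\kappa,1)$ with $\kappa>1$. Problem (1) minimizes $J(|z_1|/\kappa+|z_2|)$ on the unit circle. The point $(0,1)^T$ is a strict local minimizer with value $\kappa\,\mathrm{OPT}$.

Second, a geometrically increasing penalty can stall the iteration at a nonstationary point. Take $J=\ell=1$, $A=I_2$ and $B=-I_2$. Run the exact iteration of [3] with
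$$
\beta_k=100\cdot2^k,\qquad W^0=Z^0=(0.6,0.8)^T,\qquad \Lambda^0=(1,1)^T.
$$
While the iterates stay positive, we have $W^k=Z^k$ and $\Lambda^k=(1,1)^T$, and $Z^{k+1}$ is the normalization of $Z^k-\Lambda^k/\beta_k$. The total displacement is at most $\sum_k2\sqrt2/\beta_k<0.06$. So the limit has distinct positive coordinates, whereas (2) would force it to be parallel to $(1,1)^T$. Thus the KKT assertion of [3, Theorem 1] does not hold for arbitrary starting points.

We address the first obstacle through the initialization and the second through the central update.

## III. Sparse GCCA: Initialization and Algorithm

We assume only that each $A_j$ has full row rank, which is automatic in the model, and that $B\ne0$. The case $B=0$ is trivial.

### A. Reformulation and feature weights

Define a seminorm on $\mathbb R^m$, and its sum over columns, by
$$
N(z)=\min\{\|w\|_1:Aw+Bz=0\},\qquad F(Z)=\sum_{i=1}^\ell N(z_i).
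$$
Then $\mathrm{OPT}=\min_{\mathcal O_\ell}F$. For a positive probability vector $d\in\mathbb R^n$, put
$$
M=A\operatorname{diag}(d)A^T,\qquad H=B^TM^{-1}B,\qquad u_a=-H^\dagger B^TM^{-1}Ae_a\quad(1\le a\le n),\tag{3}
$$
where $H^\dagger$ is the pseudoinverse. Since $M$ is block diagonal, $H$ is a sum of $m\times m$ matrices, one from each view.

We choose $d$ by a doubling rule. Start with $d_a=1/n$. While some $a$ satisfies $u_a^THu_a>4m$, double $d_a$ and rescale $d$ to have sum one.

**Lemma 1.** *The rule stops after at most $n\log_2n$ doublings. At termination:*

*(a) $N(z)^2\le z^THz$ for every $z$;*

*(b) if $Aw+Bz=0$, then $z-\sum_aw_au_a\in\ker H$;*

*(c) $u_a^THu_a\le4m$ for every $a$.*

**Remark.** These weights are an approximate $D_s$-optimal design in the sense of [13]. Coordinate updates driven by a determinant are classical in ellipsoidal rounding [14]. Lemma 1 implies $N(z)\le(z^THz)^{1/2}\le2\sqrt m\,N(z)$, which is the source of the baseline factor $O(\sqrt m)$.

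### B. Construction of an orthonormal frame

To improve on that factor, we use the vectors $u_a$ as well as the ellipsoid.

---

**Algorithm 1.** Initialization.

1. Compute $H$ and $u_1,\dots,u_n$ by the doubling rule.
2. Let $v_1,\dots,v_\ell$ be orthonormal eigenvectors for the $\ell$ smallest eigenvalues of $H$. Let $\mathcal E$ be their span and $\Pi_0$ the orthogonal projector onto $\mathcal E^\perp$. Put
$$\mathcal T=\{v_1,\dots,v_\ell,\ \Pi_0u_1,\dots,\Pi_0u_n\}.$$
3. For $i=1,\dots,\ell$, let $V_i=\{y_1,\dots,y_{i-1}\}^\perp$ and do the following.
   - For each $t\in\mathcal T$ not orthogonal to $V_i$, solve
   $$\min\{\|w\|_1:\ Aw+Bx=0,\ x\in V_i,\ t^Tx=1\}\tag{4}$$
   and record $x/\|x\|$ as a candidate.
   - Also record one unit vector of $V_i\cap\mathcal E$, which has dimension at least $\ell-i+1$.
   - Let $y_i$ be a candidate from this round with the smallest value of $N$.
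4. Return $Y^0=(y_1,\dots,y_\ell)$.

---

**Lemma 2.** *Algorithm 1 solves at most $\ell(n+\ell+1)$ linear programs, and its output $Y^0\in\mathcal O_\ell$ satisfies*
$$
F(Y^0)\le4\sqrt3\,(m\ell)^{1/4}\,\mathrm{OPT}.
$$

Linear programs of the form (4) are used in dictionary recovery [15]. Lists that combine row-derived and spectral candidates also underlie the recent approximation of $2\to q$ norms by Hopkins and Tiegel [16].

The difficulty here is orthogonality. A vector in $V_i$ may have to mix all the optimal columns, so applying a one-component estimate in each round loses a factor $\sqrt\ell$. Our proof instead averages over a whole subspace of $V_i$, and loses only $\ell^{1/4}$.

### C. Sparse GCCA via distributed alternating iteration

Set
$$
b=\|B\|_{\rm op},\qquad R=\frac{\sqrt{n\ell}}{\sigma_{\min}(A)},\qquad\gamma=2bR,\qquad\beta=\frac{\gamma}{4b^2}.\tag{5}
$$
In the GCCA model, $\sigma_{\min}(A)=1$. For a matrix $C$ of full column rank, write $\operatorname{polar}(C)=C(C^TC)^{-1/2}$.

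The center stores an anchor $Y^k\in\mathcal O_\ell$. It moves the anchor only when the constraint residual is small enough to certify progress.

---

**Algorithm 2.** Anchored distributed alternating iteration.

Take $Y^0$ from Algorithm 1 and set $\Lambda^0=0$. For $k=0,1,\dots$:

1. The center computes $Z^{k+1}=\operatorname{polar}\big(\gamma Y^k+\sum_jB_j^T\Lambda_j^k\big)$.
2. Each view computes
$$
W_j^{k+1}\in\arg\min_{W_j}\Big\{\|W_j\|_1+\frac\beta2\big\|A_jW_j+B_jZ^{k+1}-\Lambda_j^k/\beta\big\|^2\Big\},
$$
$$
E_j^{k+1}=A_jW_j^{k+1}+B_jZ^{k+1},\qquad\Lambda_j^{k+1}=\Lambda_j^k-\beta E_j^{k+1}.
$$
3. If the stacked residual satisfies $\|E^{k+1}\|\le\frac b{36}\|Z^{k+1}-Y^k\|^2$, set $Y^{k+1}=Z^{k+1}$. Otherwise set $Y^{k+1}=Y^k$.

---

Step 2 consists of the exact updates in [3, Theorem 1]. For a fixed anchor, Steps 1 and 2 have the form of Tseng's alternating minimization algorithm [17]. The anchors follow an inexact proximal point method, which we analyze by the Łojasiewicz technique of [18], [19].

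**Theorem 1.** *Assume that each $A_j$ has full row rank and $B\ne0$. Every sequence generated by Algorithm 2 has the following properties.*

*(i) The sequence $(W^k,Z^k,\Lambda^k)$ is bounded, $\sum_{k\ge1}\|E^k\|^2\le64b^2\sqrt\ell$, and $Z^k$ converges to some $Z^*\in\mathcal O_\ell$.*

*(ii) Every accumulation point $(W^*,Z^*,\Lambda^*)$ satisfies (2) with $\Theta=-\sum_j(B_jZ^*)^T\Lambda_j^*$.*

*(iii) For $0<\varepsilon\le1$, all but at most $10^5\sqrt\ell\,\varepsilon^{-4}$ iterates satisfy*
$$
\|E^k\|\le b\varepsilon^2,\qquad\|B^T\Lambda^k+Z^k\Theta^k\|\le2\gamma\varepsilon
$$
*for some symmetric $\Theta^k$. The remaining conditions in (2) hold exactly for all $k\ge1$.*

*(iv) For all $k\ge1$, $\|W^k\|_1\le7(m\ell)^{1/4}\mathrm{OPT}+2R\sqrt\ell\,\|E^k\|$. Moreover,*
$$
\lim_{k\to\infty}\|W^k\|_1=F(Z^*)\le7(m\ell)^{1/4}\,\mathrm{OPT}.
$$

**Remark.** For centered data, the constant vector lies in $\ker B$ and gives a trivial component. To exclude it when $\ell<m$, replace $B$ by $BU$, where the columns of $U$ form an orthonormal basis of its orthogonal complement. Theorem 1 then applies with $m-1$ in place of $m$.

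## IV. Hardness Results

We say that an algorithm approximates (1) within $\rho$ if, on rational data, it returns a number in $[\mathrm{OPT},\rho\,\mathrm{OPT}]$ with probability at least $2/3$.

**Theorem 2.** *Fix $J\ge1$ and $0<\epsilon<1/2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm approximates (1) within $m^{1/2-\epsilon}$, where $\ell$ is part of the input. This holds even when all views equal one invertible matrix of bounded condition number.*

Since $\ell\le m$, any achievable factor $O(m^{a}\ell^{a'})$ with $a,a'\ge0$ must have $a+a'\ge1/2$. In particular, the exponent in Theorem 1 cannot be lowered, and the factor $\ell^{1/4}$ cannot be replaced by a smaller power of $\ell$.

The reduction assigns one feature to each vertex of a graph. Adjacent features receive a small correlation of random sign. An independent set then supplies orthogonal components that use one feature each. If there is no large independent set, cancelling the correlations forces a large $\ell_1$ norm. Random matrices were used for a related $\ell_1$ factorization lower bound in [20].

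## V. Conclusion

We have given a distributed alternating iteration for sparse GCCA whose accumulation points are KKT points within $7(m\ell)^{1/4}$ of the global minimum. The exponent is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Our hard instances have $\ell$ close to $m$ on a logarithmic scale. They do not determine the best factor for a prescribed intermediate growth rate such as $\ell=\sqrt m$, and we leave that question open.

## Appendix

We first state four published results, and then prove Lemmas 1 and 2 and Theorems 1 and 2. Below, $\partial$ denotes the limiting subdifferential and $\alpha(\Gamma)$ the independence number of a graph $\Gamma$.

**Lemma 3** ([19], Lemma 6 and Theorem 3). *Let $\Psi$ be proper, lower semicontinuous and semialgebraic, with a constant finite value $\Psi_*$ on a compact set $\Omega$. There exist $\eta>0$ and a continuous concave function $\varphi:[0,\eta)\to[0,\infty)$, with $\varphi(0)=0$ and $\varphi'>0$ on $(0,\eta)$, such that*
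$$\varphi'(\Psi(x)-\Psi_*)\operatorname{dist}(0,\partial\Psi(x))\ge1$$
*whenever $\operatorname{dist}(x,\Omega)<\eta$ and $0<\Psi(x)-\Psi_*<\eta$.*

**Lemma 4** ([21], Corollary 2.4). *There is an absolute constant $c_0>0$ such that, for every nonzero matrix $T$, every vector $y$, and a vector $\xi$ of independent uniform signs,*
$$\Pr\{\|T\xi-y\|<\|T\|/2\}\le2\exp(-c_0\|T\|^2/\|T\|_{\rm op}^2).$$

**Lemma 5** ([22]). *For nonnegative vertex weights $p_a$ on a graph $\Gamma$,*
$$\sum_ap_a^2+2\sum_{\{a,a'\}\in E(\Gamma)}p_ap_{a'}\ge\frac{(\sum_ap_a)^2}{\alpha(\Gamma)}.$$

**Lemma 6** ([23], [24]). *For every $\delta\in(0,1/2)$, it is NP-hard to distinguish graphs on $m$ vertices with $\alpha(\Gamma)\ge m^{1-\delta}$ from those with $\alpha(\Gamma)\le m^\delta$.*

### Proof of Lemma 1

The vector $w=-\operatorname{diag}(d)A^TM^{-1}Bz$ satisfies $Aw+Bz=0$. By Cauchy–Schwarz,
$$\|w\|_1^2\le\sum_aw_a^2/d_a=z^THz,$$
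which proves (a). For any $w$ with $Aw=-Bz$, formula (3) gives $\sum_aw_au_a=H^\dagger Hz$, which proves (b). Part (c) is the stopping condition.

To count the doublings, let $r=\operatorname{rank}B\le m$. For every positive $d$, the matrix $H$ is positive definite on $\operatorname{range}(B^T)$ and vanishes on its orthogonal complement. Write $\det_+$ for the determinant on that range, and put
$$
\psi(d)=\frac1r\log{\det}_+H-\frac1n\sum_a\log d_a.
$$

Suppose $d_a$ is doubled. Set $x=Ae_a$ and $h=B^TM^{-1}x$, so that $h^TH^\dagger h=u_a^THu_a>4r$. Before rescaling, the Sherman–Morrison formula changes $H$ into
$$
H-\frac{d_a\,hh^T}{1+d_ax^TM^{-1}x}.
$$
Since $M\succeq d_axx^T$, the denominator is at most 2. Hence $\det_+H$ is multiplied by at most $1-2rd_a\le e^{-2rd_a}$.

Rescaling multiplies $H$ by $1+d_a$ and divides every weight by $1+d_a$. The total change of $\psi$ is therefore at most
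$$
-2d_a+2\log(1+d_a)-\frac{\log2}n\le-\frac{\log2}n.
$$

On the other hand, let $H_0$ be the initial matrix. We always have $H\succeq H_0/n$, because every $d_a\le1$. The term $-\frac1n\sum_a\log d_a$ is smallest at the initial weights. So $\psi$ can fall by at most $\log n$ in total, and there are at most $n\log_2n$ doublings. ∎

### Proof of Lemma 2

Each round solves at most $n+\ell$ programs (4), and one more to evaluate the candidate from $V_i\cap\mathcal E$. The output is orthonormal by construction.

Let $c^2$ be the $\ell$-th smallest eigenvalue of $H$, with $c\ge0$. Lemma 1(a), applied to the candidate from $\mathcal E$, gives $N(y_i)\le c$ for all $i$. We may thus assume $c>0$. Then $\ker H\subseteq\mathcal E$ and $H\succeq c^2\Pi_0$. By Lemma 1(c), $\|\Pi_0u_a\|\le2\sqrt m/c$.

*Step 1: consequences of the linear programs.* Fix $i$ and write $\theta=N(y_i)$. We claim that
$$
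\theta\,|t^Tx|\le\|t\|\,N(x)\qquad(t\in\mathcal T,\ x\in V_i).\tag{6}
$$
Indeed, if $t^Tx\ne0$, the solution $x_t$ of (4) satisfies $N(x_t)\le N(x)/|t^Tx|$ and $\|x_t\|\ge1/\|t\|$. Since $\theta\le N(x_t)/\|x_t\|$, the claim follows.

For $z\in\mathbb R^m$, choose $w$ attaining $N(z)$. Lemma 1(b) gives $\Pi_0z=\sum_aw_a\Pi_0u_a$. Applying (6) to each $\Pi_0u_a$ and using $\theta\le c$, we obtain
$$
\theta^2\,|x^T\Pi_0z|\le2\sqrt m\,N(x)N(z)\qquad(x\in V_i,\ z\in\mathbb R^m).\tag{7}
$$
Note that $z$ need not lie in $V_i$.

*Step 2: averaging over a subspace.* Let $z_1,\dots,z_\ell$ be the columns of a global minimizer, ordered so that $\mu_s=N(z_s)$ is nonincreasing. Put
$$
q=\ell-i+1,\qquad p=\lceil q/2\rceil,\qquad \mathcal I=\{\lfloor q/2\rfloor+1,\dots,\ell\},\qquad\tau_q=\Big(\sum_{s\in\mathcal I}\mu_s^2\Big)^{1/2}.
$$
On the span of $\{z_s:s\in\mathcal I\}$, Cauchy–Schwarz gives $N(x)\le\tau_q\|x\|$. This span meets $V_i$ in dimension at least $\ell-\lfloor q/2\rfloor-(i-1)=p$. Let $\Pi$ be the orthogonal projector onto a $p$-dimensional subspace of the intersection.

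Since $I=\Pi_0+\sum_{s=1}^\ell v_sv_s^T$ and $\Pi=\Pi\sum_{s\in\mathcal I}z_sz_s^T$, we have
$$
p=\operatorname{tr}\Pi=\sum_{s\in\mathcal I}(\Pi z_s)^T\Pi_0z_s+\sum_{s=1}^\ell\|\Pi v_s\|^2.\tag{8}
$$
For the first sum, use (7) and $\sum_{s\in\mathcal I}\|\Pi z_s\|^2=p$:
$$
\theta^2\sum_{s\in\mathcal I}(\Pi z_s)^T\Pi_0z_s\le2\sqrt m\,\tau_q\sum_{s\in\mathcal I}\|\Pi z_s\|\mu_s\le2\sqrt{mp}\,\tau_q^2.
$$
For the second sum, (6) with $t=v_s$ and $x=\Pi v_s$ gives $\theta\|\Pi v_s\|\le\tau_q$. Thus (8) yields
$$
p\,\theta^2\le(2\sqrt{mp}+\ell)\,\tau_q^2\le3\sqrt{m\ell}\,\tau_q^2.
$$
As $p\ge q/2$, we conclude that
$$
N(y_i)\le\sqrt6\,(m\ell)^{1/4}\,\tau_q/\sqrt q.\tag{9}
$$

*Step 3: summation.* We need a form of Stechkin's inequality, and include its proof. Set $\mu_{\ell+1}=0$. The vector $\mu$ is the sum, over $s$, of $\mu_s-\mu_{s+1}$ times the indicator vector of $\{1,\dots,s\}$. The triangle inequality gives
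$$\tau_q\le\sum_{s>\lfloor q/2\rfloor}(\mu_s-\mu_{s+1})\sqrt s.$$
Consequently,
$$
\sum_{q=1}^\ell\frac{\tau_q}{\sqrt q}\le\sum_{s=1}^\ell(\mu_s-\mu_{s+1})\sqrt s\sum_{q=1}^{2s-1}\frac1{\sqrt q}\le2\sqrt2\sum_{s=1}^\ell s(\mu_s-\mu_{s+1})=2\sqrt2\,\mathrm{OPT}.
$$
Summing (9) over $i$ completes the proof. ∎

### Proof of Theorem 1

*Step 1: basic identities.* Let $\mathcal D=\{\Lambda:\|A^T\Lambda\|_\infty\le1\}$. This set is convex and compact, and $\|\Lambda\|\le R$ on it. Linear programming duality gives
$$
F(Z)=\max_{\Lambda\in\mathcal D}\,-\langle\Lambda,BZ\rangle,\qquad\text{so}\quad0\le F\le\gamma\sqrt\ell/2\ \text{ on }\mathcal O_\ell.\tag{10}
$$

Consider one iteration from an arbitrary pair $(\Lambda,Y)\in\mathcal D\times\mathcal O_\ell$. Write $Z,W,E,\Lambda^+$ for its outputs. The optimality condition for $W$ is $A^T\Lambda^+\in\partial\|W\|_1$. Hence $\Lambda^+\in\mathcal D$ and
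$$
\|W\|_1=\langle\Lambda^+,AW\rangle=\max_{\Lambda'\in\mathcal D}\langle\Lambda',AW\rangle.\tag{11}
$$
In particular $\beta\langle E,AW\rangle=\langle\Lambda-\Lambda^+,AW\rangle\le0$, so $\langle E,BZ\rangle\ge\|E\|^2$.

Define
$$
\mathcal L(Z';\Lambda,Y)=-\langle\Lambda,BZ'\rangle+\frac\gamma2\|Z'-Y\|^2,\qquad g(\Lambda,Y)=\min_{Z'\in\mathcal O_\ell}\mathcal L(Z';\Lambda,Y).
$$
The smallest singular value of $\gamma Y+B^T\Lambda$ is at least $\gamma-bR=\gamma/2$. So the polar step is well defined, and
$$
\gamma Y+B^T\Lambda=ZS,\qquad S=S^T\succeq\tfrac\gamma2I.\tag{12}
$$
For $Z'\in\mathcal O_\ell$, the difference $\mathcal L(Z';\Lambda,Y)-\mathcal L(Z;\Lambda,Y)$ equals
$$\langle ZS,Z-Z'\rangle=\tfrac12\operatorname{tr}\big(S(Z-Z')^T(Z-Z')\big).$$
Therefore $Z$ attains $g(\Lambda,Y)$, and
$$
\mathcal L(Z';\Lambda,Y)\ge g(\Lambda,Y)+\frac\gamma4\|Z'-Z\|^2.\tag{13}
$$

*Step 2: dual ascent.* Let $Y^+$ be either $Y$ or $Z$, and put $\delta=\|Y^+-Y\|$. For $Z'\in\mathcal O_\ell$ and $x=\|Z'-Z\|$, inequality (13) and $\langle E,BZ\rangle\ge\|E\|^2$ give
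$$
\mathcal L(Z';\Lambda^+,Y^+)\ge g(\Lambda,Y)+\beta\|E\|^2-\frac\gamma2\delta^2+\frac\gamma4x^2-(\beta b\|E\|+\gamma\delta)x.
$$
By (5), the last two terms sum to at least
$$-(\beta b\|E\|+\gamma\delta)^2/\gamma\ge-\tfrac\beta2\|E\|^2-2\gamma\delta^2.$$
Thus
$$
g(\Lambda^+,Y^+)\ge g(\Lambda,Y)+\frac\beta2\|E\|^2-\frac52\gamma\delta^2.\tag{14}
$$

*Step 3: the proximal point.* Let $\Psi(Z',Y)=F(Z')+\frac\gamma2\|Z'-Y\|^2$ for $Z'\in\mathcal O_\ell$, and $\Psi=+\infty$ otherwise. Put $\Phi(Y)=\min_{Z'}\Psi(Z',Y)$. By (10),
$$g(\Lambda,Y)\le\Phi(Y)\le F(Y),\qquad\Phi(Y)\ge0.$$

Let $\hat\Lambda$ maximize $g(\cdot,Y)$ on $\mathcal D$, and let $\hat Z,\hat W$ be the outputs of one iteration from $(\hat\Lambda,Y)$. Inequality (14) with $Y^+=Y$ forces its residual to vanish. Hence
$$A\hat W+B\hat Z=0,\qquad A^T\hat\Lambda\in\partial\|\hat W\|_1.$$
By (10) and (11), $F(\hat Z)=-\langle\hat\Lambda,B\hat Z\rangle$. So $\Psi(\hat Z,Y)=g(\hat\Lambda,Y)\le\Phi(Y)$, and $\hat Z$ minimizes $\Psi(\cdot,Y)$.

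Put $\Delta=Z-\hat Z$. Adding (13) for $\Lambda$ and for $\hat\Lambda$ gives $\langle\Lambda-\hat\Lambda,B\Delta\rangle\ge\frac\gamma2\|\Delta\|^2$. Monotonicity of $\partial\|\cdot\|_1$ gives $\langle\Lambda^+-\hat\Lambda,E-B\Delta\rangle\ge0$. Since $\Lambda=\Lambda^++\beta E$, these imply
$$
\frac\gamma2\|\Delta\|^2\le\langle\Lambda^+-\hat\Lambda,E\rangle+\beta\langle E,B\Delta\rangle\le\big\langle\Lambda^++\tfrac\beta4E-\hat\Lambda,\,E\big\rangle+\frac\gamma4\|\Delta\|^2.
$$
The matrix $\Lambda^++\frac\beta4E=\frac34\Lambda^++\frac14\Lambda$ lies in $\mathcal D$. So the last inner product is at most $2R\|E\|$, and
$$
\|Z-\hat Z\|^2\le4\|E\|/b.\tag{15}
$$

Suppose the anchor moves, so that $\delta=\|Z-Y\|$. The anchor test and (15) give $\|Z-\hat Z\|\le\delta/3$. Hence $\frac23\delta\le\|\hat Z-Y\|\le\frac43\delta$, and
$$
\Phi(Y^+)\le\Psi(\hat Z,Z)\le\Phi(Y)-\frac\gamma2\Big(\frac49-\frac19\Big)\delta^2=\Phi(Y)-\frac\gamma6\delta^2.\tag{16}
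$$

*Step 4: summability and part (iv).* Write
$$\delta_k=\|Y^{k+1}-Y^k\|,\qquad\zeta_k=\|Z^{k+1}-Y^k\|,\qquad\rho_k=\|E^{k+1}\|/b,\qquad\Phi_k=\Phi(Y^k).$$
By (16) and (10), $\Phi_k$ is nonincreasing and $\sum_k\delta_k^2\le3\sqrt\ell$.

We have $g(\Lambda^0,Y^0)=0$ and $g\le\gamma\sqrt\ell/2$. Summing (14) gives $\frac\beta2\sum_k\|E^{k+1}\|^2\le8\gamma\sqrt\ell$, that is,
$$\sum_k\rho_k^2\le64\sqrt\ell.$$
The anchor rule implies $\zeta_k\le\delta_k+6\sqrt{\rho_k}$, so $\zeta_k\to0$.

By (11), every iteration of the algorithm satisfies
$$
\|W\|_1=\langle\Lambda^+,E\rangle+\beta\langle E,BZ\rangle-\langle\Lambda,BZ\rangle\le2R\sqrt\ell\,\|E\|+g(\Lambda,Y),
$$
where we used $\beta b=R/2$. Also $g(\Lambda^k,Y^k)\le\Phi_k\le F(Y^0)$. Lemma 2 and $4\sqrt3<7$ now give the first inequality in (iv). In particular, the sequence is bounded.

Comparing (10) with (11) gives $\big|\|W^k\|_1-F(Z^k)\big|\le R\|E^k\|$. The rest of (iv) therefore follows once $Z^k$ is shown to converge.

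*Step 5: convergence.* If only finitely many $\delta_k$ are nonzero, then $Y^k$ converges. Otherwise $\Phi_k>\Phi_\infty:=\lim_k\Phi_k$ for all $k$.

Let $\hat Z^k$ be the proximal point from Step 3 for $Y^k$. The set $\Omega$ of accumulation points of $(\hat Z^k,Y^k)$ is compact, and $\Psi=\Phi_\infty$ on it by continuity. The function $\Psi$ is semialgebraic and lower semicontinuous. Minimality of $\hat Z^k$ gives
$$\big(0,\gamma(Y^k-\hat Z^k)\big)\in\partial\Psi(\hat Z^k,Y^k).$$

For large $k$ with $\delta_k>0$, Lemma 3 thus yields $\varphi'(\Phi_k-\Phi_\infty)\ge3/(4\gamma\delta_k)$. By concavity and (16),
$$
\varphi(\Phi_k-\Phi_\infty)-\varphi(\Phi_{k+1}-\Phi_\infty)\ge\delta_k/8.
$$
This also holds when $\delta_k=0$. Hence $\sum_k\delta_k<\infty$, and $Y^k$ converges. Since $\zeta_k\to0$, the sequence $Z^k$ has the same limit. This proves (i) and (iv).

*Step 6: the KKT conditions.* Let $\Theta^{k+1}=\gamma I-S$, with $S$ from (12) at iteration $k$. These matrices are symmetric and bounded, and
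$$
B^T\Lambda^{k+1}+Z^{k+1}\Theta^{k+1}=\gamma(Z^{k+1}-Y^k)-\beta B^TE^{k+1}.
$$
The right side has norm at most $\gamma(\zeta_k+\rho_k/4)$, which tends to zero. Pass to a subsequence on which $\Theta^k$ also converges. Since the graph of $\partial\|\cdot\|_1$ is closed, the limit satisfies (2). Multiplying its second condition by $(Z^*)^T$ identifies $\Theta$. This proves (ii).

Finally, at most $64\cdot36^2\sqrt\ell\,\varepsilon^{-4}$ indices have $\rho_k>\varepsilon^2/36$. If $\rho_k\le\varepsilon^2/36$ and $\zeta_k>\varepsilon$, then the anchor moves by more than $\varepsilon$. This happens at most $3\sqrt\ell\,\varepsilon^{-2}$ times. All other iterates satisfy the bounds in (iii). ∎

### Proof of Theorem 2

Put $\delta=\epsilon/3$, and let $\Gamma$ be an instance of Lemma 6 on $m$ vertices, with $m$ sufficiently large. Set $\ell=\lceil m^{1-\delta}\rceil$ and $\alpha=m^\delta$, so that $6\alpha\le\ell\le m$.

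*Step 1: the random Gram matrix.* Let $\xi$ consist of independent uniform signs indexed by the edges. Let $S(\xi)$ be the symmetric matrix with these entries on the edges and zeros elsewhere. Define
$$
G=I+\frac{S(\xi)}{16\sqrt m},\qquad\nu=\min\{\|W\|_1:W\in\mathbb R^{m\times\ell},\ W^TGW=I\}.
$$

For a unit vector $x$, Hoeffding's inequality gives $\Pr\{|x^TSx|>4\sqrt m\}\le2e^{-4m}$. The sphere has a $1/4$-net of size at most $9^m$, and $\|S\|_{\rm op}$ is at most twice the maximum of $|x^TSx|$ over that net. So, with probability at least $1-2e^{-m}$,
$$
\tfrac12I\preceq G\preceq\tfrac32I.\tag{17}
$$

If $\alpha(\Gamma)\ge m^{1-\delta}$, the coordinate vectors of an independent set of size $\ell$ show that $\nu\le\ell$. In Steps 2 and 3 we assume instead that $\alpha(\Gamma)\le\alpha$, and prove that with probability $1-o(1)$,
$$
\nu>L:=\frac{c_2\,\ell^2}{\alpha\sqrt{m\log m}}\tag{18}
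$$
for an absolute constant $c_2>0$.

*Step 2: a fixed matrix.* Consider the deterministic set
$$
\mathcal W=\{W:\ \tfrac23I\preceq W^TW\preceq2I,\ \|W\|_1\le L\}.
$$
Under (17), it contains every $W$ with $W^TGW=I$ and $\|W\|_1\le L$.

Fix $W\in\mathcal W$, with rows $w_a^T$. Put $p_a=\|w_a\|^2\le2$ and $P=\sum_ap_a\ge2\ell/3\ge4\alpha$. The linear map $T:\xi\mapsto W^TS(\xi)W$ has $\|T\|_{\rm op}\le2\sqrt2$. By Lemma 5,
$$
\|T\|^2=\sum_{\{a,a'\}\in E(\Gamma)}\|w_aw_{a'}^T+w_{a'}w_a^T\|^2\ge2\sum_{\{a,a'\}\in E(\Gamma)}p_ap_{a'}\ge\frac{P^2}\alpha-2P\ge\frac{P^2}{2\alpha}\ge\frac{\ell^2}{9\alpha}.
$$
Set $\tau=\ell/(96\sqrt{m\alpha})$. Lemma 4 with $y=16\sqrt m\,(I-W^TW)$ gives
$$
\Pr\{\|W^TGW-I\|<\tau\}\le2\exp(-c_1\ell^2/\alpha),\qquad c_1=c_0/72.\tag{19}
$$

*Step 3: all matrices.* Let $\eta=\tau^2/(81L)$. Round each entry of $W\in\mathcal W$ toward zero to a multiple of $\eta$. Each entry changes by at most $\min(\eta,|W_{ai}|)$, so the Frobenius error is at most $\sqrt{\eta L}$.

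The rounded matrix is $\eta$ times an integer matrix of $\ell_1$ norm at most $L/\eta$. There are at most $(2m\ell+1)^{L/\eta}$ such matrices. The logarithm of this number is
$$
81\cdot96^2\,\frac{L^2m\alpha}{\ell^2}\log(2m\ell+1)\le\frac{c_1\ell^2}{2\alpha},
$$
provided that $c_2$ is small enough.

For each rounded matrix that occurs, fix one representative $W'\in\mathcal W$. By (19) and the union bound, with probability at least $1-2\exp(-c_1\ell^2/(2\alpha))$, every representative satisfies $\|W'^TGW'-I\|\ge\tau$.

Every $W\in\mathcal W$ is within $2\sqrt{\eta L}$ of its representative. Under (17),
$$
\|W^TGW-W'^TGW'\|\le\tfrac32\cdot2\sqrt2\cdot2\sqrt{\eta L}<9\sqrt{\eta L}=\tau.
$$
So no $W\in\mathcal W$ satisfies $W^TGW=I$. This proves (18).

*Step 4: the GCCA instance.* If (17) fails, the reduction may answer arbitrarily. Otherwise, use the binomial series to compute in polynomial time a rational matrix $C$ with
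$$\|C-G^{-1/2}\|_{\rm op}\le\frac1{2\sqrt m}.$$
This matrix is invertible and has bounded condition number. Take $X_1=\dots=X_J=C^{-T}$. The linear constraints of (1) become $W_j=CZ$, so
$$
\mathrm{OPT}=J\min_{Z\in\mathcal O_\ell}\|CZ\|_1,\qquad\text{while}\qquad\nu=\min_{Z\in\mathcal O_\ell}\|G^{-1/2}Z\|_1.
$$
Replacing $G^{-1/2}$ by $C$ changes the $\ell_1$ norm of each column by at most $1/2$. Hence $|\mathrm{OPT}/J-\nu|\le\ell/2$.

With probability $1-o(1)$, the two cases of Lemma 6 therefore give, respectively,
$$
\frac{\mathrm{OPT}}{J\ell}\le\frac32\qquad\text{and}\qquad\frac{\mathrm{OPT}}{J\ell}\ge\frac{c_2\,m^{1/2-2\delta}}{\sqrt{\log m}}-\frac12.
$$
Since $2\delta<\epsilon$, the ratio of these bounds exceeds $m^{1/2-\epsilon}$ for large $m$. An approximation within that factor would distinguish the two cases with bounded error, which would give $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
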